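\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\t{{(t)}}
\def\tp{{(t+1)}}
\def\R{{\mathbb R}}
\def\cov{{\rm Cov}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Proof of the Weak Convergence\\ of the Blurring Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the weak convergence theorem of Chen, Fujisawa,
Huang and Hwang for the blurring process, in corrected form. Two examples
show that the printed statement is false: the weight function needs a mild
tail condition, and the convergence need not be uniform up to the ends of
the support. The proof covers every iteration and uses neither symmetry nor
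moments of the sampling distribution.

\noindent {\bf Keywords}: Weak convergence, Blurring process, Mean shift,
Empirical process.
\end{abstract}

\section{Introduction}

The subject of this article is the blurring form of the mean-shift
algorithm \citep{Fukunaga,Cheng}. Given a weight function $w$ and a sample
$x_{i,n}^{(0)}=x_{i,n}$, $1\le i\le n$, all points are moved at once by
\[
x_{i,n}^\tp
=\frac{\int y\,w(y-x_{i,n}^\t)\,dF_n^\t(y)}{\int w(y-x_{i,n}^\t)\,dF_n^\t(y)},
\qquad t=0,1,\dots,
\]
where $F_n^\t$ is the empirical distribution function of the points at time
$t$. The same rule, started from the sampling distribution $F^{(0)}=F$,
produces distribution functions $F^\t$. The problem is to find the limit of
\[
Z_n^\t(x):=\sqrt n\,\{F_n^\t(x)-F^\t(x)\}.
\]
Donsker's Theorem settles only $t=0$, because the updated points are
dependent.

Convergence of the algorithm as $t\to\infty$ was studied by \citet{Cheng}
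and \citet{Chen15}. \citet[Theorem~1]{CFHH} state that $F_n^\t\to F^\t$
almost surely and that $Z_n^\t$ converges weakly to an explicit integral of
the Brownian bridge. (All references are to the arXiv version of that
paper.) Theirs is the only proof we know. It runs five lemmas and the
theorem through a joint induction, expands the inverse of a random
transformation, and appeals to continuity in the Skorokhod topology. For
normal weights, \citet{GS} compare the points with independent ones. They
obtain the rate $n^{-1/2}$ for compactly supported $F$ and a slower rate
for general $F$ with a finite mean. Gaussian fluctuations of a related
attention model are treated in the preprint \citet{Transformer}.

This article does two things. First, it proves the limit theorem from the
exact identity~(\ref{eq:rank}) below, which expresses that blurring
preserves ranks. No random inverse is differentiated and no Skorokhod
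metric is used. Monotonicity comes from the sign of a covariance, and the
tails are controlled by one moment bound, proved independently of the
theorem. The results are stated in Section~\ref{sec:main} and proved in the
Appendix. Second, it corrects the statement. We do not prove the weak
convergence exactly as printed, because it is false in that form. We add a
tail condition on $w$, and we claim uniform convergence only locally,
together with weighted $L^1$ convergence on the whole line.
Section~\ref{sec:examples} shows that neither change can be omitted.

Several ingredients are borrowed. The use of order preservation, the
kernels $K^\t$ and $H^\t$, and the ratio identity behind (\ref{eq:ratio})
and (\ref{eq:V}) come from \citet{CFHH}. The covariance argument is the
usual one for monotone likelihood ratios \citep{KR}, and the passage to the
limit in (\ref{eq:rank}) is in the manner of \citet{Vervaat}.
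Lemma~\ref{lem:cover} is the covering lemma of kernel regression
\citep{DW,DK}, and the comparison with independent points is the coupling
of \citet{Sznitman}. Both were applied to blurring by \citet{GS}.

\section{Main Results}\label{sec:main}

For each $n$, let $x_{1,n},\dots,x_{n,n}$ be independent with distribution
$F$. For a distribution function $G$, let $I_G$ be the interior of the
convex hull of its support. We use the following conditions.
\begin{itemize}\itemsep=0pt
\item[A1.] $F$ has a density $f$ that is continuous on $I_F$.
\item[A2.] $w$ is a positive log-concave density, symmetric about its
unique mode $0$.
\item[A3.] $w|\psi|^q$ is bounded for every $q\ge1$, where $\psi$ is the
right derivative of $-\log w$.
\end{itemize}
Condition A1 is weaker than C1 and C3 of \citet{CFHH}, which also ask for
symmetry and a mean. Condition A2 is their C2, including the positivity and
unimodality listed there. The mode has to be unique. Indeed, if $w$ is
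constant on $[-2,2]$ and $F$ is symmetric on $[-1,1]$, then $F^{(1)}(0)=1$,
while $F_n^{(1)}(0)=0$ with probability $1/2$.

Condition A3 is the added one. A log-concave density decays exponentially,
so A3 holds whenever $\psi$ grows at most polynomially. This includes the
normal, double exponential and logistic weights. We use A3 in the form
\begin{equation}\label{eq:w}
(1+|u|+|\psi(u)|)^q\le C_q\,w(u)^{-1/2},\qquad q\ge1.
\end{equation}
Throughout, $\jb{x}:=1+|x|$ and $d\nu(x):=\jb{x}^{-2}dx$. Constants $C$ may
change from line to line and do not depend on $n$.

\subsection{The blurring transformation}

For any distribution function $G$, put
\[
\rho_G(a):=\int w(y-a)\,dG(y),\qquad
\eta_G(a):=\frac1{\rho_G(a)}\int y\,w(y-a)\,dG(y).
\]
Then $F^\tp$ is the image of $F^\t$ under $\eta^\tp:=\eta_{F^\t}$, and
$F_n^\tp$ is the image of $F_n^\t$ under $\eta_n^\tp:=\eta_{F_n^\t}$. When
$t$ is fixed, we write $\eta,\eta_n$ for these maps and $\rho,\rho_n$ for
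their denominators. The first lemma is proved in Appendix~\ref{app:mono}.

\begin{lemma}\label{lem:mono}
Assume A2.
\begin{enumerate}\itemsep=0pt
\item $\rho_G$ and $\eta_G$ are continuous. If $G_n\to G$ weakly, then
$\rho_{G_n}\to\rho_G$ and $\eta_{G_n}\to\eta_G$ locally uniformly.
\item $\eta_G$ is nondecreasing on $\R$ and strictly increasing on $I_G$.
\item If A3 holds and $G$ is continuous, then $\eta_G$ is continuously
differentiable and $\eta_G'>0$ on $I_G$.
\end{enumerate}
\end{lemma}

Let $I^\t:=I_{F^\t}$. By induction, every $F^\t$ is continuous, and $\eta$
maps $I^\t$ homeomorphically onto $I^\tp$. We denote its inverse by $\xi$.
Under A3, $F^\tp=F^\t\circ\xi$ has a continuous density $f^\tp$ on $I^\tp$.
For $a\in I^\t\cap I_{F_n^\t}$, part (ii) gives
$F^\tp(\eta(a))=F^\t(a)$ and $F_n^\tp(\eta_n(a))=F_n^\t(a)$. Subtracting,
\begin{equation}\label{eq:rank}
Z_n^\tp(\eta_n(a))
=Z_n^\t(a)-\sqrt n\,\bigl\{F^\tp(\eta_n(a))-F^\tp(\eta(a))\bigr\}.
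\end{equation}
The function to be expanded on the right is the deterministic $F^\tp$.

\subsection{Comparison with independent points}

The difference $\eta_n-\eta$ depends on $Z_n^\t$ over the whole line,
including places where the denominators are very small. The next lemma,
proved in Appendix~\ref{app:cover}, shows that small denominators do no
harm on average.

\begin{lemma}\label{lem:cover}
Assume A2. Let $g\ge0$ be even, bounded, integrable and nonincreasing on
$[0,\infty)$. There is a constant $C_g$ such that, for all $G$ and $y$,
\[
\int\frac{g(x-y)}{\rho_G(x)}\,dG(x)\le C_g .
\]
\end{lemma}

Now move the sample by the population maps, and record the error:
\[
X_i^\t:=\eta^\t\circ\cdots\circ\eta^{(1)}(x_{i,n}),\qquad
d_i^\t:=x_{i,n}^\t-X_i^\t .
\]
The $X_i^\t$ are independent with distribution $F^\t$, and the pairs
$(X_i^\t,d_i^\t)$ are exchangeable. The following bound is proved in
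Appendix~\ref{app:couple}.

\begin{lemma}\label{lem:couple}
Assume A2 and A3. For every $t$ and every $1\le r<2$,
\[
\sup_n E\,\bigl|\sqrt n\,d_1^\t/\jb{X_1^\t}\bigr|^r<\infty .
\]
\end{lemma}

\subsection{Weak convergence of the blurring process}

Put $k(a,y):=\{y-\eta(a)\}\,w(y-a)$. For $x\in I^\tp$, define
\[
K^\tp(x,y):=1_{\{y\le\xi(x)\}}-f^\tp(x)\,\frac{k(\xi(x),y)}{\rho(\xi(x))}.
\]
This function has bounded variation in $y$, and $K^\tp(x,dy)$ denotes its
Stieltjes measure. Let $F^{-\t}$ be the quantile function of $F^\t$. For
$u,z\in(0,1)$, set $H^\t(0,z):=0$, $H^\t(1,z):=1$,
$H^{(0)}(u,z):=1_{\{z\le u\}}$ and
\begin{equation}\label{eq:H}
H^\tp(u,z):=-\int H^\t\bigl(F^\t(y),z\bigr)\,K^\tp\bigl(F^{-\tp}(u),dy\bigr).
\end{equation}
Thus $H^{(1)}(u,z)=K^{(1)}(F^{-(1)}(u),F^{-1}(z))$, and (\ref{eq:H}) is
\[
\int_0^1K^\tp\bigl(F^{-\tp}(u),F^{-\t}(v)\bigr)\,
\frac{\partial H^\t(v,z)}{\partial v}\,dv
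\]
integrated by parts. The derivative has to be read this way because
$H^\t(\cdot,z)$ has a jump. These are the kernels of \citet{CFHH}, except
that the first argument is printed there as $F^{-\t}(u)$; their own Lemma~4
calls for $F^{-\tp}(u)$.

\begin{theorem}\label{thm:main}
Assume A1 and A2, and let $t\ge0$.
\begin{enumerate}\itemsep=0pt
\item $\sup_x|F_n^\t(x)-F^\t(x)|\to0$ almost surely.
\item If A3 holds, then
\[
Z_n^\t\rightsquigarrow B^\t\circ F^\t,\qquad
B^\t(u):=\int_0^1H^\t(u,z)\,dB^{(0)}(z),
\]
where $B^{(0)}$ is a standard Brownian bridge. The weak convergence holds
in the uniform norm on every compact set that contains no endpoint of
$I^\t$. It also holds in $L^1(\R,\nu)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the time scale $u=F^\t(x)$,
part (ii) gives convergence in $D[\varepsilon,1-\varepsilon]$ for every
$0<\varepsilon<1/2$. The corollary below, proved in
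Appendix~\ref{app:cor}, describes a case in which $\varepsilon=0$ is
allowed.

\begin{corollary}\label{cor:compact}
If $F$ has bounded support, A3 may be omitted. If in addition $f$ is
continuous on $\R$ and $\log w$ is strictly concave, the convergence holds
in the uniform norm on $\R$.
\end{corollary}

\section{Two counterexamples}\label{sec:examples}

Both examples satisfy conditions C1--C3 of \citet{CFHH}, as well as A1 and
A2. They are verified in Appendices~\ref{app:ex1} and~\ref{app:ex2} and
play no part in the proof of Theorem~\ref{thm:main}. The first also
satisfies A3. It rules out convergence in $D[0,1]$, the space used in that
paper, since the uniform norm is continuous on $D[0,1]$.

\begin{example}\label{ex:edge}
For $w(u)=e^{-|u|}/2$ and $f(x)=(1-|x|)_+$, the sequence
$\sup_{x\in I^{(1)}}|Z_n^{(1)}(x)|$ is not bounded in probability.
\end{example}

The second shows that without A3 the conclusion can fail even at the
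center of symmetry.

\begin{example}\label{ex:wild}
There are $w$ and $f$ for which $Z_n^{(1)}(0)$ does not converge in
distribution.
\end{example}

\section{Conclusion}

The Gaussian limit of the blurring process follows from the preservation of
ranks and a single moment bound. It holds at every iteration, for every
continuous sampling density and for all the usual log-concave weights that
are positive on the line. Uniformity over the whole line depends on the
pair $(F,w)$, as Corollary~\ref{cor:compact} and Example~\ref{ex:edge}
show. We have not characterized the pairs for which it holds.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}
\begin{proof}
For $\ell=0,1$, the functions $y\mapsto y^\ell w(y-a)$ are bounded and
continuous, and they depend continuously on $a$ in the uniform norm. This
gives (i).

Let $E_a$ and $\cov_a$ refer to a variable $Y$ with law
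$w(y-a)\,dG(y)/\rho_G(a)$. For $a<b$, the ratio $R(y)=w(y-b)/w(y-a)$ is
nondecreasing by log-concavity. Hence
\[
\eta_G(b)-\eta_G(a)=\cov_a\{Y,R(Y)\}/E_aR(Y)\ge0,
\]
with equality only if $R(Y)$ is almost surely constant. Since $R(y)-1$ has
the sign of $y-(a+b)/2$, equality is impossible for $a,b\in I_G$. This
gives (ii).

For (iii), note that $\psi$ has countably many discontinuities and $G$ has
no atoms. By (\ref{eq:w}) and dominated convergence,
\begin{equation}\label{eq:deriv}
\eta_G'(a)=\cov_a\{Y,\psi(Y-a)\},
\end{equation}
and this is continuous in $a$. It is positive on $I_G$, because $\psi$ is
nondecreasing and $\psi(u)$ has the sign of $u$ for $u\ne0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
\begin{proof}
Let $p_j$ be the $G$-mass of $[y+j,y+j+1)$. On this interval
$\rho_G\ge w(1)p_j$. The integral is therefore at most
$w(1)^{-1}\sum_{j\in\mathbb Z}\sup_{[j,j+1]}g<\infty$.
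\end{proof}

\subsection{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
\begin{proof}
We consider families of random variables indexed by $n$, and possibly by
$s\in[0,1]$. Let $\mathcal M$ consist of those bounded in $L^q$ for every
$q<\infty$, and $\mathcal B$ of those bounded in $L^r$ for every $r<2$. By
H\"older's inequality, multiplication by a member of $\mathcal M$ preserves
both classes.

Jensen's inequality, (\ref{eq:w}) and Lemma~\ref{lem:cover} give, for
every $G$,
\[
\int|\eta_G(x)-x|^q\,dG(x)
\le C_q\iint\frac{w(y-x)^{1/2}}{\rho_G(x)}\,dG(x)\,dG(y)\le C_q' .
\]
Take $G=F^\t$ and $G=F_n^\t$. By exchangeability, $X_1^\tp-X_1^\t$ and
$x_{1,n}^\tp-x_{1,n}^\t$ belong to $\mathcal M$ for every $t$. Hence so
does $d_1^\t$.

We use induction, starting from $d_1^{(0)}=0$. Drop the superscript $(t)$
from $X_i$ and $d_i$, and assume $\sqrt n\,d_1/\jb{X_1}\in\mathcal B$. Since
$\jb{X_1}\le\jb{X_1^\tp}\jb{X_1^\tp-X_1}$, it suffices to show that
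$\sqrt n\,d_1^\tp/\jb{X_1}\in\mathcal B$. Let $G_s$ be the empirical
distribution of the points $z_i=X_i+sd_i$. Put $m(s)=\eta_{G_s}(z_1)-z_1$
and $\bar m=X_1^\tp-X_1$. Then
\[
d_1^\tp=d_1+\{m(1)-m(0)\}+\{m(0)-\bar m\}.
\]

\emph{The term $m(1)-m(0)$.} Given the sample, draw an index $L$ with
probabilities proportional to $w(z_j-z_1)$, and put $U=z_L-z_1$. Then
$m(s)=E(U\mid\text{sample})$. If $a_i=\varphi(X_i,d_i)$ with $\varphi\ge0$,
exchangeability and Lemma~\ref{lem:cover} give
\[
E\bigl\{a_L\,w(U)^{-1/2}\bigr\}
=E\,\frac1n\sum_{j=1}^na_j\int\frac{w(z_j-x)^{1/2}}{\rho_{G_s}(x)}\,dG_s(x)
\le C\,Ea_1 .
\]
In view of (\ref{eq:w}), it follows that $U$, $\psi(U)$, $m(s)$ and $d_L$
are in $\mathcal M$, and that $\sqrt n\,d_L/\jb{X_L}\in\mathcal B$. Since
$\jb{X_L}/\jb{X_1}\le1+|U|+|d_1|+|d_L|$, also
$\sqrt n\,d_L/\jb{X_1}\in\mathcal B$. The function $m$ is Lipschitz, and for
almost every $s$
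\[
m'(s)=E\bigl[(d_L-d_1)\{1-\psi(U)(U-m(s))\}\bigm|\text{sample}\bigr].
\]
The right side, multiplied by $\sqrt n/\jb{X_1}$, is thus in $\mathcal B$.
By Minkowski's inequality, so is $\sqrt n\{m(1)-m(0)\}/\jb{X_1}$.

\emph{The term $m(0)-\bar m$.} Write $\rho_1=\rho(X_1)$ and
\[
\Delta_\ell=\int(y-X_1)^\ell\,w(y-X_1)\,d(G_0-F^\t)(y),\qquad \ell=0,1 .
\]
The definitions give
\begin{equation}\label{eq:ratio}
m(0)-\bar m=\{\Delta_1-m(0)\Delta_0\}/\rho_1 .
\end{equation}
Hence $|m(0)-\bar m|\le(1+|m(0)|+|\bar m|)\,W$, where
$W=\min\{1,(|\Delta_0|+|\Delta_1|)/\rho_1\}$. Given $X_1$, the variable
$n\Delta_\ell$ is a bounded term plus $n-1$ independent centered terms.
Each has variance at most $C\rho_1$, because $u^{2\ell}w(u)$ is bounded.
Treating $n\rho_1\le1$ and $n\rho_1>1$ separately, we obtain
\[
E(nW^2\mid X_1)\le\min\Bigl\{n,\ \frac C{\rho_1}+\frac C{n\rho_1^2}\Bigr\}
\le\frac{C'}{\rho_1}.
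\]
By Lemma~\ref{lem:cover} with $g(x)=\jb{x}^{-2}$, the family
$\sqrt n\,W/\jb{X_1}$ is bounded in $L^2$. Therefore
$\sqrt n\{m(0)-\bar m\}/\jb{X_1}\in\mathcal B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Hoeffding's inequality and the Borel--Cantelli lemma, $F_n^{(0)}\to F$
weakly, almost surely. If $F_n^\t\to F^\t$ weakly, then $\eta_n\to\eta$
locally uniformly by Lemma~\ref{lem:mono}, and so $F_n^\tp\to F^\tp$
weakly. The limits are continuous, so the convergence is uniform. This
proves (i). We prove (ii) in three steps.

\emph{Step 1: the tails.} Let $J\subset I^\t$ be a compact interval or the
empty set, and let $\varepsilon$ be the $F^\t$-mass of $\R\setminus J$. We
claim that
\begin{equation}\label{eq:tail}
\limsup_n E\int_{\R\setminus J}|Z_n^\t|\,d\nu\le C\varepsilon^{1/3},
\end{equation}
with $C$ independent of $J$. As before, let $G_0$ be the empirical
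distribution function of the $X_i$. For $y\notin J$, the binomial variance
gives $\sqrt n\,E|G_0(y)-F^\t(y)|\le\sqrt\varepsilon$. Next,
$|F_n^\t-G_0|\le n^{-1}\sum_i1_{S_i}$, where $S_i$ is the segment joining
$X_i$ to $X_i+d_i$. We have $\nu(S_i)\le4|d_i|/\jb{X_i}$: bound the density
of $\nu$ if $|d_i|\le\jb{X_i}/2$, and use $\nu(\R)=2$ otherwise. Also
$\limsup_nP(S_1\not\subset J)\le2\varepsilon$, by (i) and exchangeability.
H\"older's inequality and Lemma~\ref{lem:couple} with $r=3/2$ now give
(\ref{eq:tail}).

\emph{Step 2: the induction.} By the almost sure form of Donsker's Theorem
\citep[Chapter~3]{SW}, the samples and a Brownian bridge $B^{(0)}$ can be
placed on one probability space so that
$Z_n^{(0)}\to Z^{(0)}:=B^{(0)}\circ F$ uniformly, almost surely. We work on
that space, and all limits in this step are in probability.

Suppose that $Z_n^\t\to Z^\t$ locally uniformly on $I^\t$, where $Z^\t$ is
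continuous on $I^\t$ and zero elsewhere. Fatou's lemma and (\ref{eq:tail})
with $J=\emptyset$ give the first statement below. Letting $J$ increase to
$I^\t$ then gives the second:
\begin{equation}\label{eq:L1}
E\int|Z^\t|\,d\nu<\infty,\qquad \int|Z_n^\t-Z^\t|\,d\nu\to0 .
\end{equation}

The integral of $k(a,\cdot)$ is $0$ against $F^\t$ and
$\rho_n(a)\{\eta_n(a)-\eta(a)\}$ against $F_n^\t$. By (\ref{eq:w}),
$|\partial_yk(a,y)|\le C\jb{y}^{-2}$ locally uniformly in $a$. Integration
by parts and (\ref{eq:L1}) therefore yield
\begin{equation}\label{eq:V}
\begin{split}
\sqrt n\,\{\eta_n(a)-\eta(a)\}
&=-\frac1{\rho_n(a)}\int Z_n^\t(y)\,\partial_yk(a,y)\,dy\\
&\to-\frac1{\rho(a)}\int Z^\t(y)\,\partial_yk(a,y)\,dy=:V(a),
\end{split}
\end{equation}
locally uniformly in $a$. In particular, $V$ is continuous.

Let $x$ range over a compact subset of $I^\tp$. By (i) and
Lemma~\ref{lem:mono}, for large $n$ we have $x=\eta_n(a_n)$ with
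$a_n\in I^\t\cap I_{F_n^\t}$, and $a_n\to\xi(x)$ uniformly in $x$. Put
$a=a_n$ in (\ref{eq:rank}) and apply the mean value theorem to $F^\tp$.
Uniformly in $x$,
\[
Z_n^\tp(x)\to Z^\t(\xi(x))-f^\tp(x)V(\xi(x))
=-\int Z^\t(y)\,K^\tp(x,dy).
\]
Call this continuous limit $Z^\tp(x)$, and set $Z^\tp=0$ off $I^\tp$. The
induction is complete, so (\ref{eq:L1}) holds for every $t$. On each side
of $I^\t$ the function $|Z_n^\t|$ is monotone. Hence (\ref{eq:L1}) also
gives $Z_n^\t\to0$ locally uniformly outside the closure of $I^\t$.

\emph{Step 3: the kernel.} Put $h_x^\t=H^\t(F^\t(x),\cdot)$. We show by
induction that $h_x^\t\in L^2[0,1]$ and
\begin{equation}\label{eq:rep}
\int_0^1h_x^\t\,dz=F^\t(x),\qquad
\int_0^1h_x^\t\,dB^{(0)}=Z^\t(x)\quad\text{a.s.}
\end{equation}
This is clear for $t=0$ and for $x\notin I^\t$. If it holds at time $t$,
then $Z^\t(y)$ is centered normal with variance
$\|h_y^\t\|_2^2-F^\t(y)^2$. Thus $\|h_y^\t\|_2\le1+2E|Z^\t(y)|$, which is
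$\nu$-integrable by (\ref{eq:L1}). For $x\in I^\tp$, the integral
\[
g_x:=-\int h_y^\t\,K^\tp(x,dy)
\]
therefore converges absolutely in $L^2[0,1]$. It commutes with the two
bounded linear maps in (\ref{eq:rep}), which send $g_x$ to
$\int K^\tp(x,y)\,dF^\t(y)=F^\tp(x)$ and to $Z^\tp(x)$. Finally, on an
interval where $F^\tp$ is constant, $f^\tp=0$ and
$g_x=H^\t(F^\tp(x),\cdot)$. So $g_x$ depends on $x$ only through
$F^\tp(x)$, and $g_x=h_x^\tp$ by (\ref{eq:H}).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compact}}\label{app:cor}
\begin{proof}
All points stay in the convex hull of the support of $F$. If its length is
less than $D$, then $F_n^\t$, $F^\t$ and $H^\t$ depend only on $w$
restricted to $[-D,D]$, and they are unchanged when $w$ is multiplied by a
constant. Continuing $\log w$ concavely beyond $\pm D$ by strictly concave
quadratics, we may assume A3.

If $\log w$ is strictly concave, then $R$ and $\psi$ in
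Appendix~\ref{app:mono} are strictly increasing. For nondegenerate $G$,
Lemma~\ref{lem:mono} then holds with $\R$ in place of $I_G$, and
(\ref{eq:rank}) holds for all $a$. The open interval $\eta(\R)$ contains
the compact closure of $I^\tp$. By induction, $F^\tp$ is continuously
differentiable on $\R$, and Step~2 gives uniform convergence on that
closure, with limit zero at its endpoints. Outside it, $|Z_n^\tp|$ is at
most its value at the nearer endpoint.
\end{proof}

\subsection{Proof of Example~\ref{ex:edge}}\label{app:ex1}
\begin{proof}
Let $X\sim F$. The right endpoint of $I^{(1)}$ is
$b=\eta(1)=E(Xe^X)/Ee^X$. The largest updated point is
$b_n=\sum_jx_{j,n}e^{x_{j,n}}/\sum_je^{x_{j,n}}$. Since $\sqrt n(b_n-b)$ has
a nondegenerate normal limit, the probability of $\{b_n\le b-n^{-1/2}\}$
has a positive limit. On this event,
\[
Z_n^{(1)}(b-n^{-1/2})=\sqrt n\,\{1-F^{(1)}(b-n^{-1/2})\}.
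\]
It remains to show that the right side tends to infinity. For $0<a<1$,
(\ref{eq:deriv}) gives $\eta'(a)=2\cov_a(Y,1_{\{Y>a\}})\le C\{1-F(a)\}$.
Hence $b-\eta(a)\le C(1-a)\{1-F(a)\}$. Taking $x=\eta(a)$, we get
$\{1-F^{(1)}(x)\}/(b-x)\to\infty$ as $x\uparrow b$.
\end{proof}

\subsection{Proof of Example~\ref{ex:wild}}\label{app:ex2}
\begin{proof}
Omitting the normalizing constant, which has no effect, take
\[
w(u)=\exp\Bigl\{-|u|-\sum_{j\ge1}\lambda_j(|u|-j)_+\Bigr\}.
\]
The value $w(j)$ depends only on $\lambda_1,\dots,\lambda_{j-1}$. Set
$\delta_j=2^{-j-3}w(j)$, and then choose $\lambda_j>0$ so large that $w$
and $|w'|$ are at most $\delta_j^2$ on $[j+\delta_j,j+1)$. Let $f$ be
continuous and even with $f(0)>0$. Give it mass $1/4$ on $[0,1/2]$ and mass
$2^{-j-2}$ on $[j+2\delta_j,j+3\delta_j]$ for each $j\ge1$. Then
$X\sim F$ has mean zero.

Consider the odd function
\[
M(a):=\rho(a)\eta(a)=\int_0^\infty y\,\{w(y-a)-w(y+a)\}f(y)\,dy ,
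\]
whose integrand is nonnegative for $a>0$. Let
$c=2\int_0^\infty y|w'(y)|f(y)\,dy\in(0,\infty)$. As $j\to\infty$,
\begin{equation}\label{eq:M}
M(3\delta_j)\ge j\delta_j,\qquad
M(a)=\{c+o(1)\}a+O(\delta_j^2)\quad\text{uniformly in }|a|\le\delta_j .
\end{equation}
The first bound comes from the $j$th interval alone, which contributes at
least $j2^{-j-2}\{w(j)-\delta_j^2\}$. For the second, the range $y\ge j+1$
contributes at most $\delta_j^2E|X|$. For the other $y\ge0$ in the support
of $f$, we have $|w'|\le1$ within distance $\delta_j$ of $y$, and dominated
convergence applies.

By Lemma~\ref{lem:mono}, for large $n$ the map $\eta_n$ has a unique zero
$a_n$, and $a_n\to0$. Since $F_n^{(1)}(0)=F_n^{(0)}(a_n)$ and
$F^{(1)}(0)=F(0)$, Donsker's Theorem gives
\[
Z_n^{(1)}(0)=Z_n^{(0)}(0)+\{f(0)+o_p(1)\}\sqrt n\,a_n+o_p(1).
\]
The function $M_n(a)=\rho_n(a)\eta_n(a)$ has the sign of $a-a_n$. For
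constants $\beta_n\to0$, we have $yw(y-\beta_n)\to yw(y)$ in $L^2(F)$, so
\[
\sqrt n\,M_n(\beta_n)=\sqrt n\,M(\beta_n)+N_n+o_p(1),\qquad
N_n:=\int y\,w(y)\,dZ_n^{(0)}(y).
\]

Along $n=\lceil j^{-1}\delta_j^{-2}\rceil$, take $\beta_n=\pm3\delta_j$. By
(\ref{eq:M}), $\sqrt n\,M(\beta_n)\to\pm\infty$. With probability tending
to one, $|a_n|\le3\delta_j=o(n^{-1/2})$. Hence
$Z_n^{(1)}(0)\rightsquigarrow N(0,1/4)$.

Along $n=\lceil j\delta_j^{-2}\rceil$, take $\beta_n=\theta/\sqrt n$. By
(\ref{eq:M}), $\sqrt n\,M(\beta_n)\to c\theta$ for every fixed $\theta$.
Comparing signs on a finite grid of values of $\theta$ gives
$\sqrt n\,a_n=-N_n/c+o_p(1)$. The limit of $Z_n^{(1)}(0)$ is now normal with
variance
\[
E\bigl\{1_{\{X\le0\}}-\tfrac12-f(0)Xw(X)/c\bigr\}^2
=E\bigl\{\tfrac12+f(0)|X|w(X)/c\bigr\}^2>\tfrac14 .
\]
The two subsequences have different limits.
\end{proof}

\end{document}
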